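# Minimax Expert Recovery from Task Mixtures without Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated clients often hold unknown mixtures of a few shared tasks, and a server may want one expert per task. Salehi, Mahdavi, Mahyari and Amini recover such experts from client uploads and a small labeled public set. Their guarantee needs a nearly pure client for each task. Even with unlimited data, it retains an error proportional to that client's impurity and, for general losses, to the differences in task curvature. We remove the purity assumption and both errors. For a smooth, strongly convex target risk in dimension $d$, with sub-Gaussian gradient noise, $N$ clients, $M$ tasks and $s$ public examples, we obtain excess risk of order

$$\min\Big\{\frac ds,\ \frac Ms+V\big(d+\sqrt{Nd}\big)\Big\}.$$

Here $V$ is the smallest variance factor with which the target task can be written as a signed combination of the clients. The algorithm runs in polynomial time and knows neither the mixtures nor $M$ nor $V$. We prove a lower bound that matches up to universal constants when $s\ge M^2$ and the rate is at most one, even for estimators that see all raw data.

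## 1 Introduction

A client in a federation may serve several kinds of requests, in proportions that nobody has recorded. Following Marfoq et al. (2021), we model its distribution as a mixture $\mathcal D_i=\sum_k\alpha_{ik}\mathcal P_k$ of shared tasks. The clients together have ample data, but no task labels. The server has task-labeled data, but too little to fit a large model. We ask how accurately the two sources together determine the expert $\theta_m^*$, the risk minimizer of task $m$.

Salehi et al. (2026) study this question for the squared loss with a feature covariance $\Phi$ common to all tasks. They minimize the task's loss over convex combinations of client optima. If each task has an *anchor*, a client that gives it weight at least $1-\varepsilon>1/2$, their Theorem 2 bounds the error by

$$\kappa(\Phi)^{1/2}\,\varepsilon\,\mathrm{diam}(\Theta),\tag{1}$$

where $\Theta$ is the set of experts and $\kappa$ denotes the condition number. For $L$-smooth, $\mu$-strongly convex risks, their Theorem 7 gives $\sqrt{L/\mu}\,(\varepsilon+\varkappa)\,\mathrm{diam}(\Theta)$, where $\varkappa$ measures variation in curvature. Neither bound decreases with more data. They list the curvature perturbation and an unknown number of tasks as directions for further work.

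Both errors can be avoided. The $\varepsilon$ term comes from requiring nonnegative weights, since a vertex of the simplex is a *signed* combination of sufficiently varied interior points. The $\varkappa$ term comes from combining optima, since *gradients* mix exactly under every loss. At any parameter, the population gradients of the clients therefore lie in a subspace of dimension at most $M$, and the target gradient lies in their span.

The difficulty is statistical. This subspace moves with the parameter, it need not have a spectral gap, and a client may hold only two examples. We estimate the part of it that matters for the target, simultaneously at all parameters. The public data then has to supply at most $M+1$ coordinates of each gradient. Our contributions are as follows.

- **Recovery without anchors or shared curvature.** We prove a finite-sample guarantee for every mixture matrix, with no error floor (Theorem 2). Only the target risk has to be convex.
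- **Optimality for each mixture matrix.** When $N\le d$ and every task is learnable from the clients, the algorithm matches an oracle that knows the mixtures, up to constants and an additive $M/s$ (Theorem 3).
- **The cost of unknown mixtures.** The terms $M/s$ and $V\sqrt{Nd}$ are both unavoidable, which determines the minimax rate (Theorem 4).
- **Adapter models.** For the squared loss, one upload per client suffices even when feature covariances differ. The results also cover cross-entropy and give a stationarity guarantee for nonconvex models (Section 4).

**Closest work.** The direct predecessor is Salehi et al. (2026). Mansour et al. (2021) learn a target close to a convex combination of sources, whereas a pure task generally lies outside the convex hull of mixed clients. For linear regression with a shared representation and common covariance, Du et al. (2021) and Chen et al. (2022) obtain, in our notation, $\tilde O(M/s+VM(d+N))$. Niu et al. (2024) and Cai et al. (2026) give sharp rates for estimating a fixed shared subspace. We need no low-dimensional subspace containing the client optima, and we bound the target risk for general losses. Appendix A credits the techniques we borrow.

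## 2 Problem Formulation

There are $M$ task distributions and $N$ clients. Client $i$ holds $n_i\ge2$ independent examples from

$$\mathcal D_i=\sum_{k=1}^M\alpha_{ik}\mathcal P_k,\qquad \alpha_i\in\Delta^{M-1},$$

with $\alpha_i$ unknown. Fix a target task $m$. The server holds $s$ independent examples from $\mathcal P_m$. All samples are independent of one another, and we take $s$ and the $n_i$ to be even. A public set for another task can be counted as a pure client.

Parameters range over a compact convex set $\mathcal C\subset\mathbb R^d$ of diameter $D>0$. The loss $\ell(\theta;z)$ is continuously differentiable in $\theta$, and differentiation commutes with expectation. The task and client risks are

$$\mathcal L_k(\theta)=\mathbb E_{\mathcal P_k}\ell(\theta;z),\qquad \mathcal L^{(i)}(\theta)=\sum_k\alpha_{ik}\mathcal L_k(\theta).$$

We write $\|\cdot\|$ for Euclidean and operator norms, and $c,C$ for positive universal constants. A random vector $\xi$ is *$\tau$-sub-Gaussian* if $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\tau^2\|v\|^2/2}$ for all $v$.

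**Assumption 1 (Gradient Noise).** There are $\sigma,H>0$ with the following property. Let $z$ have any of the laws $\mathcal P_m,\mathcal D_1,\dots,\mathcal D_N$, and put $\xi(\theta)=\nabla\ell(\theta;z)-\mathbb E\nabla\ell(\theta;z)$. For all $\theta,\theta'\in\mathcal C$, the vector $\xi(\theta)$ is $\sigma$-sub-Gaussian and $\xi(\theta)-\xi(\theta')$ is $H\|\theta-\theta'\|$-sub-Gaussian.

**Assumption 2 (Target Curvature).** On $\mathcal C$, the risk $\mathcal L_m$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

The expert $\theta_m^*$ is the minimizer of $\mathcal L_m$ over $\mathcal C$. The mixtures enter our bounds through the *unmixing variance*

$$V_m:=\min\Big\{\sum_i\frac{w_i^2}{n_i}\ :\ w\in\mathbb R^N,\ \sum_iw_i\alpha_i=e_m\Big\},\tag{2}$$

with $V_m=\infty$ if no such $w$ exists. If $J:=\sum_in_i\alpha_i\alpha_i^\top$ is invertible, then $V_m=(J^{-1})_{mm}$.

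## 3 A Framework for Anchor-Free Expert Recovery

We begin with the geometry of signed combinations, then give the recovery guarantee and the lower bounds. All proofs are in Appendix C.

### 3.1 Signed Geometry of Task Mixtures

**Proposition 1 (Signed Unmixing).**

(a) Every $w$ feasible in (2) satisfies $\sum_iw_i=1$ and $\mathcal L_m=\sum_iw_i\mathcal L^{(i)}$.

(b) If every task has an anchor of impurity $\varepsilon<1/2$, some feasible $w$ has $\|w\|_1\le(1-2\varepsilon)^{-1}$. Hence $V_m\le(1-2\varepsilon)^{-2}/\min_in_i$.

(c) Let the $\alpha_i$ be independent $\mathrm{Dirichlet}(a,\dots,a)$ vectors and let $n_i=n$. If $N\ge M$, then $V_m<\infty$ almost surely. If $N\ge8M(Ma+1)\log(M/\delta)$, then $\max_mV_m\le2M(Ma+1)/(Nn)$ with probability at least $1-\delta$.

This already removes the error (1), using the same uploads and the same hypotheses.

**Corollary 1 (Affine Extraction).** In the shared-covariance model of Salehi et al. (2026, Assumption 2), suppose each upload is within $\delta_{\rm loc}$ of its client optimum. For every feasible $w$, the minimizer of $\mathcal L_m$ over the *affine* hull of the uploads is within $\kappa(\Phi)^{1/2}\|w\|_1\delta_{\rm loc}$ of $\theta_m^*$. Exact uploads thus give exact recovery whenever $V_m<\infty$, and in particular for every $\varepsilon<1/2$.

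Convex extraction cannot achieve this. Let $h$ be the distance from $\theta_m^*$ to the affine hull of the other experts. Every convex combination of client optima is at distance at least $(1-\max_i\alpha_{im})h$ from $\theta_m^*$. For uniformly random mixtures, $\mathbb P(\alpha_{im}\ge1-\varepsilon)=\varepsilon^{M-1}$. Reaching error $\varepsilon h$ therefore takes order $\varepsilon^{-(M-1)}$ clients, while affine extraction is exact with $M$ clients.

Corollary 1 still uses the population loss and a shared covariance. We now drop both.

### 3.2 Supervised Recovery from Mixed Gradients

Fix $\delta\in(0,1)$ and define

$$p:=d\log\Big(e+\frac{HD}\sigma\Big)+\log\frac1\delta,\qquad 
\mathfrak r:=\min\Big\{\frac ps,\ \frac{M+\log(1/\delta)}s+V_m\big(p+\sqrt{Np}\big)\Big\}.$$

When $HD\le C\sigma$ and $\delta$ is constant, $p$ is of order $d$.

Each client splits its data in half, once. Let $X(\theta)\in\mathbb R^{d\times N}$ have $i$th column $\sqrt{2/n_i}\sum_z\nabla\ell(\theta;z)$, summed over the first half of client $i$'s data. Define $Y(\theta)$ in the same way from the second halves. The server forms

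$$S(\theta):=\tfrac12\big(X(\theta)Y(\theta)^\top+Y(\theta)X(\theta)^\top\big),\qquad \lambda:=C_0\sigma^2\big(p+\sqrt{Np}\big),$$

where $C_0$ is a sufficiently large universal constant. Let $\check g(\theta)$ be the average gradient on the first half of the public set. Let $P(\theta)$ be the orthogonal projector onto the span of $\check g(\theta)$ and the eigenvectors of $S(\theta)$ with eigenvalue greater than $\lambda$.

**Theorem 1 (A Small Subspace Captures the Target Gradient).** Under Assumption 1, with probability at least $1-\delta/2$, simultaneously for all $\theta\in\mathcal C$,

$$\operatorname{rank}P(\theta)\le\min\{d,M+1\},\qquad \big\|(I-P(\theta))\nabla\mathcal L_m(\theta)\big\|^2\le C\sigma^2\mathfrak r .$$

Because the statement is uniform in $\theta$, clients can reuse their data in every round. The server iterates

$$\theta_{t+1}=\operatorname{proj}_{\mathcal C}\Big(\theta_t-\frac1{2L}P(\theta_t)\,\tilde g_t\Big),\tag{3}$$

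where $\tilde g_t$ is the average gradient at $\theta_t$ on a fresh batch from the second half of the public set. Algorithm 1 in Appendix B specifies the batch sizes and the final average $\hat\theta_m$. Its number of rounds is

$$T:=\Big\lceil\frac{4L}\mu\log\Big(1+\frac{s\mu^2D^2}{\sigma^2}\Big)\Big\rceil .$$

**Theorem 2 (Anchor-Free Expert Recovery).** Suppose Assumptions 1 and 2 hold and $s\ge4T$. For arbitrary mixtures, with probability at least $1-\delta$,

$$\frac\mu2\|\hat\theta_m-\theta_m^*\|^2\le\mathcal L_m(\hat\theta_m)-\mathcal L_m(\theta_m^*)\le\frac{C\sigma^2}\mu\min\Big\{\frac ps,\ \frac{M+\log(1/\delta)}s+V_m\big(p+\sqrt{Np}\big)\Big\}.$$

The first entry of the minimum is the rate of the public set alone, so uninformative clients do no harm beyond constants and the logarithm in $p$. In the second entry, the public term depends on neither $d$ nor $N$. The ratio $L/\mu$ enters only through the number of rounds.

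Suppose there are anchors, $n_i=n$, $N\le p$, and $\delta$ is constant. The rate is then at most of order

$$\frac Ms+\frac{p}{(1-2\varepsilon)^2\,n}.$$

Impurity only rescales a term that vanishes with $n$. The finite-sample bound of Salehi et al. (2026, Proposition 3) keeps the floor (1). Its public term also scales with the affine dimension of the uploads, generically $\min\{N-1,d\}$, in place of $M$.

With Dirichlet mixtures, Proposition 1(c) gives the rate

$$\frac Ms+\frac{M(Ma+1)}n\Big(\frac pN+\sqrt{\frac pN}\Big).$$

This approaches $M/s$ as the federation grows, even if $n=2$.

### 3.3 Limits of Expert Recovery

In this subsection $\mathcal C$ is a centered ball of radius at least $\sigma/\mu$, and $H=\sigma/D$. An *instance* consists of a loss, task distributions and mixtures that satisfy Assumptions 1 and 2. For a class $\mathfrak I$ of instances, let $\mathcal R^*(\mathfrak I)$ be the infimum of all $\eta$ such that some estimator has excess risk at most $\eta$ with probability at least $3/4$ on every instance. The estimator knows the loss and sees every raw example.

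**Theorem 3 (Known Mixtures).** Fix any mixtures and sample sizes with $J$ invertible, and let $\mathfrak I_\alpha$ be the class of instances with those mixtures. Then

$$\mathcal R^*(\mathfrak I_\alpha)\ge\frac{c\sigma^2}\mu\min\Big\{dV_m,\ \frac ds,\ \frac{V_m}{\max_kV_k}\Big\}.$$

If $d\max_kV_k\le1$, the last entry can be dropped. If also $N\le d$, Theorem 2 matches this bound up to the additive term $M/s$. The next result shows that the two extra terms in Theorem 2 are the price of not knowing the mixtures.

**Theorem 4 (Minimax Rate for Unknown Mixtures).** Let $2\le M\le N$, $n_i=n$, $s\ge M^2$ and $V\ge144/(Nn)$. Let $\mathfrak I_V$ be the class of instances with $V_m\le V$, and put

$$\rho:=\min\Big\{\frac ds,\ \frac Ms+V\big(d+\sqrt{Nd}\big)\Big\}.$$

Then $\mathcal R^*(\mathfrak I_V)\ge c\,(\sigma^2/\mu)\min\{1,\rho\}$, even if the estimator receives $s$ public examples from every task. Consequently, if $s\ge4T$ and $\rho\le1$,

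$$c\,\frac{\sigma^2}\mu\,\rho\ \le\ \mathcal R^*(\mathfrak I_V)\ \le\ C\,\frac{\sigma^2}\mu\,\rho .$$

Since $\sum_iw_i=1$ forces $V_m\ge1/(Nn)$, the condition on $V$ excludes only a constant-factor range.

## 4 Adapter Instantiations

Consider the frozen-feature model $f_\theta(x)=f_0(x)+\theta\phi(x)$, with $\theta\in\mathbb R^{l\times r}$, $d=lr$ and the Frobenius norm. It describes a LoRA layer whose down-projection is fixed. Assume $\|\phi\|\le Q$, and assume $\mathbb E_{\mathcal P_k}\exp(\langle u,\phi\rangle^2/\nu^2)\le2$ for all tasks $k$ and unit vectors $u$. Write $\Phi_k=\mathbb E_{\mathcal P_k}\phi\phi^\top$.

**Proposition 2 (Constants for Two Losses).**

(a) *Squared loss.* Suppose that under task $k$ we have $y=f_{\theta_k^*}(x)+\zeta$, where $\theta_k^*\in\mathcal C$ and $\zeta$ is $\bar\sigma$-sub-Gaussian given $x$. If $\Phi_m\succ0$, both assumptions hold with
$$\sigma=CQ(\bar\sigma+\nu D),\quad H=CQ\nu,\quad \mu=2\lambda_{\min}(\Phi_m),\quad L=2\lambda_{\max}(\Phi_m).$$

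(b) *Softmax cross-entropy with penalty $\frac\mu2\|\theta\|^2$.* For arbitrary label distributions, both assumptions hold with
$$\sigma=C\nu,\quad H=CQ\nu,\quad L=\mu+\tfrac12\lambda_{\max}(\Phi_m).$$

Neither part relates the covariances of different tasks to one another.

**A single upload.** For the squared loss, gradients are affine in $\theta$. Each client can send $\sum\phi\phi^\top$ and $\sum(y-f_0)\phi^\top$ for each half of its data, a total of $2(r^2+lr)$ numbers. The server can then simulate every round for every target task.

**Nonconvex models.** Theorem 1 does not use convexity, so it applies to any network satisfying Assumption 1 without linearization. Let $\mathcal G(\theta)=2L\big(\theta-\operatorname{proj}_{\mathcal C}(\theta-\nabla\mathcal L_m(\theta)/(2L))\big)$ be the gradient mapping.

**Proposition 3 (Stationarity).** Suppose Assumption 1 holds and $\nabla\mathcal L_m$ is $L$-Lipschitz. Run (3) for any $R\le s/2$ rounds with batches of size $\lfloor s/(2R)\rfloor$. With probability at least $1-\delta$,

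$$\frac1R\sum_{t=1}^R\|\mathcal G(\theta_t)\|^2\le\frac{8L\,(\mathcal L_m(\theta_1)-\min_{\mathcal C}\mathcal L_m)}R+C\sigma^2\Big(\frac{MR}s+\mathfrak r\Big).$$

## 5 Conclusion and Future Work

Recovering an expert requires variation among the client mixtures, as measured by $V_m$. It does not require pure clients, common curvature or a known number of tasks. Projecting public gradients onto a subspace learned from client gradients attains the minimax rate.

Several questions remain. Theorem 4 does not settle the range $s<M^2$, and $p$ carries a logarithm when $HD\gg\sigma$. Our hard instances use the squared loss with shared features, but their noise covariance is not a multiple of the identity, and exact isotropy might permit faster rates. In Proposition 2(a), the constant $\sigma^2/\mu$ includes a factor $Q^2/\lambda_{\min}(\Phi_m)$ that a sub-exponential analysis might remove. This paper is theoretical, and it does not address learning the router.

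## Appendix A. Related Work

**Unmixing.** Signed combinations of contaminated risks are standard when the mixing weights are known (Natarajan et al., 2013; Lu et al., 2019), and Proposition 1(a) is that identity. Katz-Samuels et al. (2019) handle unknown weights through irreducibility conditions on the components. We use a labeled sample instead. Salehi et al. (2026) themselves observe that their need for anchors comes from the convex-hull constraint. Their impossibility theorems concern estimators without task labels, so they are consistent with our results.

**Shared representations.** The weights in (2) are analogous to the task-relevance vector of Chen et al. (2022). Multiplying two independent local averages to cancel the noise covariance appears in Kong et al. (2020), Duchi et al. (2022) and Niu et al. (2024). Niu et al. identify the many-client penalty that corresponds to our $\sqrt{Nd}$ term, and they prove it necessary by randomizing client parameters. We borrow both ideas. Our lower bounds must additionally be realized by mixtures of $M$ distributions.

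A fixed subspace of optima is not available in our setting. Take $l=1$, $M=2$, $\theta_1^*=0$, $\theta_2^*=\mathbf 1$, $\Phi_1=I$ and $\Phi_2=\mathrm{diag}(\lambda_j)$ with distinct $\lambda_j>0$. A client with weight $a$ on task 2 has optimum $\big(a\lambda_j/(1-a+a\lambda_j)\big)_j$, and these vectors span $\mathbb R^d$. The cross-moments do share a subspace, as in Niu et al., but converting them into an expert requires the target covariance.

**Gradient projection and adaptation.** Jiang et al. (2024) project a target gradient onto individual source gradients, with an error that depends on source–target distances. Zhou et al. (2021) reduce privacy noise by projecting onto a principal gradient subspace. Our optimization argument follows the weighted-average analysis of Stich (2019), with a bias term as in Ajalloeian and Stich (2020). Chakraborty and Maity (2026) study adaptation when some sources are close to the target. None of our clients needs to be close.

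## Appendix B. Algorithm

Set $q=1-\mu/(4L)$ and, for $1\le t\le T$,

$$W=\sum_{j=0}^{T-1}q^{j},\qquad W'=\sum_{j=0}^{T-1}q^{j/2},\qquad \omega_t=\frac{q^{T-t}}W,\qquad s_t=\Big\lceil\frac{s\,q^{(T-t)/2}}{4W'}\Big\rceil .$$

Since $\sum_ts_t\le s/4+T\le s/2$, the second half of the public set contains disjoint batches of these sizes.

**Algorithm 1.**

1. Choose any $\theta_1\in\mathcal C$.
2. For $t=1,\dots,T$:
   - The server broadcasts $\theta_t$, and each client returns its columns of $X(\theta_t)$ and $Y(\theta_t)$.
   - The server computes $P(\theta_t)$ and the average gradient $\tilde g_t$ on batch $t$, then applies (3).
3. Return $\hat\theta_m=\sum_t\omega_t\theta_{t+1}$.

Apart from gradient evaluations and the projection onto $\mathcal C$, a round costs one eigendecomposition of a matrix of rank at most $\min\{d,2N\}$.

## Appendix C. Theoretical Results and Proofs

### C.1 Signed Geometry

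**Proof of Proposition 1.** (a) Summing the coordinates of $\sum_iw_i\alpha_i=e_m$ gives $\sum_iw_i=1$. The risk identity follows by linearity.

(b) Let row $k$ of $B\in\mathbb R^{M\times M}$ be the mixture of an anchor for task $k$. These clients are distinct because $\varepsilon<1/2$. Each row of $I-B$ has $\ell_1$ norm at most $2\varepsilon$. By the Neumann series, $B$ is invertible and each row of $B^{-1}$ has $\ell_1$ norm at most $(1-2\varepsilon)^{-1}$. Row $m$ of $B^{-1}$, extended by zeros, is the required $w$.

(c) Any $M$ of the mixtures are linearly independent almost surely. The Dirichlet second moment is
$$\mathbb E\alpha_i\alpha_i^\top=\frac{I+a\mathbf 1\mathbf 1^\top}{M(Ma+1)}\succeq\gamma I,\qquad \gamma:=\frac1{M(Ma+1)}.$$
Since $\|\alpha_i\|\le1$, the matrix Chernoff bound (Tropp, 2012) gives $\lambda_{\min}(\sum_i\alpha_i\alpha_i^\top)\ge N\gamma/2$ except with probability $Me^{-N\gamma/8}\le\delta$. Finally, $V_m\le1/\lambda_{\min}(J)$. ∎

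**Proof of Corollary 1.** In this model, client $i$ has optimum $\sum_k\alpha_{ik}\theta_k^*$, and $\mathcal L_m(\theta)-\mathcal L_m(\theta_m^*)=\|(\theta-\theta_m^*)\Phi^{1/2}\|_{\rm F}^2$ (Salehi et al., 2026, Theorem 1 and its proof). The $w$-combination of the uploads lies in their affine hull and is within $\|w\|_1\delta_{\rm loc}$ of $\theta_m^*$. The minimizer is at least as close in the $\Phi$-weighted norm. Converting between the two norms costs a factor $\kappa(\Phi)^{1/2}$. ∎

### C.2 Uniform Concentration

**Lemma 1 (Sub-Gaussian Estimates).**

(a) If $\xi$ is $\tau$-sub-Gaussian and $P$ is a fixed orthogonal projector of rank at most $K$, then $\mathbb Ee^{\gamma\|P\xi\|^2}\le e^{2K\gamma\tau^2}$ for $0\le\gamma\le1/(4\tau^2)$.

(b) Let $E\in\mathbb R^{d\times N}$ have independent $\tau$-sub-Gaussian columns, and let $\Pi$ be a fixed orthogonal projector on $\mathbb R^N$. For $x\ge\max\{d,\operatorname{rank}\Pi\}$,
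$$\mathbb P\big(\|E\Pi\|>C\tau\sqrt x\big)\le e^{-x}.$$

(c) Let $F\in\mathbb R^{d\times N}$ be independent of $E$, with independent $\tau'$-sub-Gaussian columns. For $x\ge d$,
$$\mathbb P\big(\|EF^\top\|>C\tau\tau'(x+\sqrt{Nx})\big)\le e^{-x}/2 .$$

**Proof.** (a) For an independent standard Gaussian vector $g$,
$$\mathbb Ee^{\gamma\|P\xi\|^2}=\mathbb Ee^{\sqrt{2\gamma}\langle Pg,\xi\rangle}\le\mathbb Ee^{\gamma\tau^2\|Pg\|^2}\le(1-2\gamma\tau^2)^{-K/2}\le e^{2K\gamma\tau^2}.$$

For (b) and (c), an operator norm is at most twice the maximum of its bilinear form over $1/4$-nets of the two unit spheres. Both spheres lie in spaces of dimension at most $x$, so there are at most $9^{2x}\le e^{5x}$ pairs $(u,v)$ to consider.

(b) Each $u^\top Ev$ is $\tau$-sub-Gaussian, so it exceeds $\tau\sqrt{12x}$ with probability at most $e^{-6x}$. Take a union bound.

(c) Rescale so that $\tau=\tau'=1$. Then $u^\top EF^\top v=\sum_ia_ib_i$, where all $2N$ factors are independent and $1$-sub-Gaussian. For $0\le t\le1/2$, part (a) gives $\mathbb Ee^{ta_ib_i}\le\mathbb Ee^{t^2a_i^2/2}\le e^{t^2}$. Chernoff's bound with $t=\min\{\sqrt{y/N},1/2\}$ shows that the sum exceeds $2\sqrt{Ny}+4y$ with probability at most $e^{-y}$. Take $y=7x$ and a union bound. ∎

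**Lemma 2 (Chaining).** Let $Z(\theta)$ be a random matrix, continuous in $\theta\in\mathcal C$. Let $\Psi$ satisfy $\Psi(jp)\le j\Psi(p)$ for $j\ge1$. Suppose that for all $x\ge p$ and $\theta,\theta'\in\mathcal C$, each of the events
$$\|Z(\theta)\|>\Psi(x),\qquad \|Z(\theta)-Z(\theta')\|>\frac H\sigma\|\theta-\theta'\|\,\Psi(x)$$
has probability at most $e^{-x}$. Then $\sup_\theta\|Z(\theta)\|\le26\Psi(p)$ with probability at least $1-\delta/30$.

**Proof.** For $j\ge0$, choose a $2^{-j}\sigma/H$-net $\mathcal N_j\subset\mathcal C$ of size at most $(1+2^{j+1}HD/\sigma)^d\le e^{(j+2)p}$. For $j\ge1$, link each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j-1}$. Put $x_j=(2j+6)p$. Apply the first hypothesis with $x_0$ on $\mathcal N_0$, and the second with $x_j$ to the links at level $j$.

The total failure probability is at most $\sum_{j\ge0}e^{-(j+4)p}\le\delta/30$, because $p\ge1+\log(1/\delta)$. Outside this event, every net point satisfies
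$$\|Z(\theta)\|\le\Big(6+\sum_{j\ge1}2^{1-j}(2j+6)\Big)\Psi(p)=26\Psi(p).$$
The union of the nets is dense in $\mathcal C$, so continuity completes the proof. ∎

### C.3 The Gradient Subspace

**Proof of Theorem 1.**

**Step 1. The public direction.** Apply Lemmas 1(b) and 2 to the single column $\sqrt{s/2}\,(\check g-\nabla\mathcal L_m)$. Since $P\check g=\check g$, with probability at least $1-\delta/30$ we have, for all $\theta$,

$$\|(I-P)\nabla\mathcal L_m\|^2\le\|\check g-\nabla\mathcal L_m\|^2\le C\sigma^2p/s.\tag{4}$$

If $M>p$, then $\mathfrak r=p/s$ and $\operatorname{rank}P\le d<M$, so the theorem follows. Assume from now on that $M\le p$.

**Step 2. A row space independent of $\theta$.** Let $G(\theta)=\mathbb EX(\theta)=\mathbb EY(\theta)$. Its $i$th column is $\sqrt{n_i/2}\sum_k\alpha_{ik}\nabla\mathcal L_k(\theta)$. Let $\Pi$ project $\mathbb R^N$ onto the span of the $M$ vectors $(\sqrt{n_i}\,\alpha_{ik})_{i\le N}$. Then $\Pi$ is deterministic, has rank at most $M$, and satisfies $G(\theta)=G(\theta)\Pi$ for every $\theta$.

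**Step 3. Bound the noise.** The matrices $E=X-G$ and $F=Y-G$ are independent. Each has independent $\sigma$-sub-Gaussian columns whose increments are $H\|\theta-\theta'\|$-sub-Gaussian. Lemma 1(b) verifies the hypotheses of Lemma 2 for $E\Pi$ and $F\Pi$, with $\Psi(x)=C\sigma\sqrt x$.

For $EF^\top$, write
$$E(\theta)F(\theta)^\top-E(\theta')F(\theta')^\top=\big(E(\theta)-E(\theta')\big)F(\theta)^\top+E(\theta')\big(F(\theta)-F(\theta')\big)^\top .$$
Lemma 1(c) applies to $E(\theta)F(\theta)^\top$ and to both terms on the right. This verifies the hypotheses with $\Psi(x)=C\sigma^2(x+\sqrt{Nx})$. For $C_0$ large enough, we conclude that with probability at least $1-\delta/10$,

$$\tfrac12\|(E+F)\Pi\|^2+\|EF^\top\|\le\lambda\qquad\text{for all }\theta.\tag{5}$$

**Step 4. Compare quadratic forms.** For a unit vector $u$, Step 2 gives
$$u^\top Su=\|G^\top u\|^2+\big\langle G^\top u,\ \Pi(E+F)^\top u\big\rangle+u^\top EF^\top u .$$
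The middle term is at most $\frac12\|G^\top u\|^2+\frac12\|(E+F)\Pi\|^2$ in absolute value. By (5),

$$\tfrac12\|G^\top u\|^2-\lambda\ \le\ u^\top Su\ \le\ \tfrac32\|G^\top u\|^2+\lambda.\tag{6}$$

**Step 5. Rank and approximation error.** Let $U$ be the span of the eigenvectors of $S$ with eigenvalue above $\lambda$. The upper bound in (6) shows that $G^\top$ is injective on $U$. Hence $\dim U\le M$ and $\operatorname{rank}P\le M+1$.

If $V_m=\infty$, then (4) finishes the proof. Otherwise let $w$ attain (2), and set $\tilde w_i=w_i\sqrt{2/n_i}$. Then $\nabla\mathcal L_m=G\tilde w$ and $\|\tilde w\|^2=2V_m$. A unit vector $u\perp U$ has $u^\top Su\le\lambda$, so (6) gives $\|G^\top u\|^2\le4\lambda$. Therefore
$$\|(I-P)\nabla\mathcal L_m\|^2\le\sup_{u\perp U,\ \|u\|\le1}\langle G^\top u,\tilde w\rangle^2\le8\lambda V_m .$$
Together with (4), this proves the theorem. ∎

### C.4 Expert Recovery

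**Proof of Theorem 2.** The first inequality is strong convexity. For the second, condition on the client data and the first public half, on the event of Theorem 1. Put $K=\min\{d,M+1\}$, and let $b^2=C\sigma^2\mathfrak r$ be the bound from that theorem. With $P_t=P(\theta_t)$, write
$$P_t\tilde g_t=\nabla\mathcal L_m(\theta_t)+b_t+\zeta_t,\qquad b_t=-(I-P_t)\nabla\mathcal L_m(\theta_t),\qquad \zeta_t=P_t\big(\tilde g_t-\nabla\mathcal L_m(\theta_t)\big).$$
Then $\|b_t\|\le b$ and $b_t\perp\zeta_t$. Given the earlier batches, $\theta_t$ and $P_t$ are fixed, and $\tilde g_t-\nabla\mathcal L_m(\theta_t)$ is $\sigma/\sqrt{s_t}$-sub-Gaussian.

**Step 1. One iteration.** Let $r_t=\|\theta_t-\theta_m^*\|$, $\Delta_t=\theta_{t+1}-\theta_t$ and $\mathcal E_t=\mathcal L_m(\theta_{t+1})-\mathcal L_m(\theta_m^*)$. Optimality of the projection in (3) gives
$$\langle P_t\tilde g_t,\theta_{t+1}-\theta_m^*\rangle\le L\big(r_t^2-r_{t+1}^2-\|\Delta_t\|^2\big).$$
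Smoothness and strong convexity give
$$\mathcal E_t\le\langle\nabla\mathcal L_m(\theta_t),\theta_{t+1}-\theta_m^*\rangle+\tfrac L2\|\Delta_t\|^2-\tfrac\mu2r_t^2 .$$
Combine these two bounds with
$$-\langle b_t+\zeta_t,\Delta_t\rangle-\tfrac L2\|\Delta_t\|^2\le\frac{b^2+\|\zeta_t\|^2}{2L},\qquad -\langle b_t,\theta_t-\theta_m^*\rangle\le\frac\mu8r_t^2+\frac{2b^2}\mu .$$
Setting $Z_t=-\langle\zeta_t,\theta_t-\theta_m^*\rangle-\frac\mu8r_t^2$, we obtain

$$\mathcal E_t\le L\big(qr_t^2-r_{t+1}^2\big)+\frac{5b^2}{2\mu}+\frac{\|\zeta_t\|^2}{2L}+Z_t.\tag{7}$$

**Step 2. Weights and batch sizes.** We have $W\le4L/\mu$ and $W'/W=(1+q^{1/2})/(1+q^{T/2})\le2$. It follows that

$$\frac{\omega_t}{s_t}\le\frac{8q^{(T-t)/2}}s\le\frac8s,\qquad \sum_t\frac{\omega_t}{s_t}\le\frac{8W'}s\le\frac{64L}{\mu s}.\tag{8}$$

The first term of (7) telescopes under the weights $\omega_t$. By the choice of $T$,
$$\sum_t\omega_tL\big(qr_t^2-r_{t+1}^2\big)\le\frac{Lq^TD^2}W=\frac{\mu D^2}{4(q^{-T}-1)}\le\frac{\sigma^2}{4\mu s}.$$

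**Step 3. The linear noise term.** Let $\gamma=\mu s/(32\sigma^2)$, and let $\mathbb E_t$ denote expectation given the batches before $t$. By (8),
$$\mathbb E_te^{\gamma\omega_tZ_t}\le\exp\Big(\gamma\omega_tr_t^2\Big[\frac{\gamma\omega_t\sigma^2}{2s_t}-\frac\mu8\Big]\Big)\le1 .$$
Iterating over $t$ and applying Markov's inequality, with probability at least $1-\delta/4$,
$$\sum_t\omega_tZ_t\le\frac{32\sigma^2\log(4/\delta)}{\mu s}.$$

**Step 4. The quadratic noise term.** Let $\gamma'=s/(32\sigma^2)$. By (8), $\gamma'\omega_t\le s_t/(4\sigma^2)$. Lemma 1(a) then gives $\mathbb E_te^{\gamma'\omega_t\|\zeta_t\|^2}\le e^{2K\gamma'\sigma^2\omega_t/s_t}$. As in Step 3, with probability at least $1-\delta/4$,
$$\sum_t\omega_t\|\zeta_t\|^2\le\frac{128KL\sigma^2}{\mu s}+\frac{32\sigma^2\log(4/\delta)}s .$$

**Step 5. Combine.** By convexity, (7) and $L\ge\mu$,
$$\mathcal L_m(\hat\theta_m)-\mathcal L_m(\theta_m^*)\le\sum_t\omega_t\mathcal E_t\le\frac{5b^2}{2\mu}+\frac{\sigma^2}{\mu s}\Big(\frac14+64K+48\log\frac4\delta\Big).$$
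Both entries in the definition of $\mathfrak r$ are at least $c\,(K+\log(4/\delta))/s$. The right side is therefore at most $C\sigma^2\mathfrak r/\mu$. The failure probabilities sum to at most $\delta$. ∎

### C.5 Lower Bounds

**A family closed under mixing.** Let $\mathcal Q_0=\mathcal N(0,I_d)$. For an odd function $f$ with $|f|\le1$, let $\mathcal Q_f$ have density $1+f$ with respect to $\mathcal Q_0$. Mixing these laws amounts to averaging the functions $f$. Moreover,
$$\mathrm{KL}(\mathcal Q_f\|\mathcal Q_0)\le\chi^2(\mathcal Q_f\|\mathcal Q_0)=\mathbb E_{\mathcal Q_0}f^2 .$$

Each density is at most $2$, so $\mathbb E_{\mathcal Q_f}e^{\langle u,z\rangle^2/4}\le2\sqrt2$ for unit vectors $u$. Hence $c_0(z-\mathbb Ez)$ is $1$-sub-Gaussian for a universal $c_0\in(0,1]$ (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8). We use the loss
$$\ell(\theta;z)=\frac\mu2\Big\|\theta-\frac{c_0\sigma}\mu z\Big\|^2 .$$
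Its gradient noise does not depend on $\theta$, so both assumptions hold for any tasks in this family. Since $\|\mathbb Ez\|\le1$, the expert is $(c_0\sigma/\mu)\mathbb E_{\mathcal P_m}z\in\mathcal C$. The excess risk is $\frac\mu2\|\theta-\theta_m^*\|^2$.

For each $k\ge1$, fix a set $\mathcal V_k\subset\{0,1\}^k$ with $|\mathcal V_k|\ge e^{k/8}$ and pairwise Hamming distances at least $k/4$. Greedy selection produces one, because Hoeffding's inequality bounds the uniform measure of a Hamming ball of radius $k/4$ by $e^{-k/8}$.

**Lemma 3 (Reduction to Testing).** For each $v\in\mathcal V_k$, take a distribution over instances in $\mathfrak I$ from this family, all having the same target mean $\bar z_v$. Let $\mathbb Q_v$ be the resulting law of all the data. Suppose that $\|\bar z_v-\bar z_{v'}\|\ge\Delta$ for $v\ne v'$, and that $\max_v\mathrm{KL}(\mathbb Q_v\|\mathbb Q)\le k/256$ for some law $\mathbb Q$. Then $\mathcal R^*(\mathfrak I)\ge c_0^2\sigma^2\Delta^2/(8\mu)$.

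**Proof.** A smaller excess risk would identify $v$, by choosing the nearest expert, with probability at least $3/4$. Put $A=|\mathcal V_k|\ge2$, so that each divergence is at most $(\log A)/32$. If $A\ge16$, Fano's inequality bounds the average success probability by $1/32+1/4$. If $A<16$, Pinsker's inequality bounds it by $1/A+\sqrt{(\log16)/64}<3/4$. Both cases give a contradiction. ∎

For $v\in\mathcal V_d$, let $u_v=(2v-\mathbf 1)/\sqrt d$ and $f_v(z)=\operatorname{sgn}\langle u_v,z\rangle$. The law $\mathcal Q_{tf_v}$ has mean $t\sqrt{2/\pi}\,u_v$, and $\|u_v-u_{v'}\|\ge1$ for $v\neq v'$.

**Proof of Theorem 3.** Let $\beta=J^{-1}e_m/V_m$. Then $\beta_m=1$ and $\beta^\top J\beta=1/V_m$. Cauchy–Schwarz gives $\beta_k^2\le V_k/V_m$. Put
$$t^2=\frac1{512}\min\Big\{dV_m,\ \frac ds,\ \frac{V_m}{\max_kV_k}\Big\}.$$
Then $|t\beta_k|\le1$, so we may set $\mathcal P_k=\mathcal Q_{t\beta_kf_v}$. Client $i$ has law $\mathcal Q_{t\langle\alpha_i,\beta\rangle f_v}$. Let $\mathbb Q$ draw every example from $\mathcal Q_0$. Then
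$$\mathrm{KL}(\mathbb Q_v\|\mathbb Q)\le t^2\Big(\sum_in_i\langle\alpha_i,\beta\rangle^2+s\Big)=t^2\Big(\frac1{V_m}+s\Big)\le\frac d{256}.$$
Apply Lemma 3 with $\Delta^2=2t^2/\pi$. ∎

**Proof of Theorem 4.** The upper bound is Theorem 2 with $\delta=1/4$, for which $p\le3d$. For the lower bound, take $m=1$ and give the estimator $s$ examples from every task. Tasks that a construction does not mention have law $\mathcal Q_0$ and weight zero.

**Step 1. Mixtures with hidden signs.** Let $a^2=11/(NnV)\le1$ and $N_1=\lfloor N/2\rfloor\ge N/3$. For $t\in(0,1]$ chosen below, set $\mathcal P_1=\mathcal Q_{tf_v}$ and $\mathcal P_2=\mathcal Q_{-tf_v}$. For $i\le N_1$, let
$$\alpha_i=\Big(\frac{1+a\epsilon_i}2,\ \frac{1-a\epsilon_i}2\Big),$$
where the $\epsilon_i$ are independent uniform signs. The other clients have mixture $(\frac12,\frac12)$.

Put $w_i=\epsilon_i/(aN_1)$ for $i\le N_1$. Spread the remaining weight $1-\sum_{i\le N_1}w_i$ evenly over the other clients. Then $\sum_iw_i\alpha_i=e_1$ and
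$$\|w\|^2\le\frac1{a^2N_1}+\frac{(1+1/a)^2}{N-N_1}\le\frac{11}{a^2N}=nV .$$
Every choice of signs therefore gives an instance in $\mathfrak I_V$.

**Step 2. Average over the signs.** A client $i\le N_1$ has law $\mathcal Q_{\epsilon_iatf_v}$. After averaging over $\epsilon_i$, the likelihood ratio of its sample against $\mathcal Q_0^n$ is $\Lambda=\frac12\sum_\pm\prod_{j\le n}(1\pm atf_v(z_j))$. With $x=na^2t^2=11t^2/(NV)$,
$$\mathbb E_{\mathcal Q_0^n}\Lambda^2=\tfrac12\big[(1+a^2t^2)^n+(1-a^2t^2)^n\big]\le\cosh x .$$
This client's divergence is at most $\log\cosh x\le\min\{x,x^2\}$. The remaining clients have law $\mathcal Q_0$. Including the two informative public sets, and with $\mathbb Q$ as before,
$$\mathrm{KL}(\mathbb Q_v\|\mathbb Q)\le\min\Big\{\frac{11t^2}V,\ \frac{121t^4}{NV^2}\Big\}+2st^2 .$$
Let $B_1=\min\{1,\ d/s,\ V\max(d,\sqrt{Nd})\}$ and $t^2=cB_1$ for a small constant $c$. The divergence is at most $d/256$, by the first entry of the minimum if $N\le d$ and by the second otherwise. Lemma 3 gives $\mathcal R^*\ge c\sigma^2B_1/\mu$.

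**Step 3. Move the target while fixing the client laws.** Let $k=\min\{d,\lfloor M/2\rfloor\}$ and $\eta=(512s)^{-1/2}$. Since $s\ge M^2$, we have $\eta k\le1/4$. To each $y\in\mathbb R^k$ with $\|y\|_1\le1$, associate the law $\mathcal Q_f$ with $f(z)=\sum_jy_j\operatorname{sgn}z_j$. This correspondence is affine. The law has mean $\sqrt{2/\pi}\,y$, padded with zeros, and $\mathbb E_{\mathcal Q_0}f^2=\|y\|^2$.

Let $\mathbf e_j$ denote the coordinate vectors of $\mathbb R^k$. For $v\in\mathcal V_k$, use the following $k+1\le M$ affinely independent tasks, of which the first is the target:
$$x^v=\tfrac12\mathbf e_1+\eta v,\qquad -\tfrac12\mathbf e_j\ \ (2\le j\le k),\qquad 0 .$$
Use $k+1$ client types, which do not depend on $v$:
$$y_0=0,\qquad y_1=\tfrac14\mathbf e_1,\qquad y_j=\tfrac14\mathbf e_1-\tfrac18\mathbf e_j\ \ (2\le j\le k).$$

Each type is a convex combination of the tasks. For $y_1$, put weight $\beta=1/(2+4\eta v_1)\le\frac12$ on $x^v$ and weight $2\beta\eta v_j$ on each $-\frac12\mathbf e_j$. For $y_j$ with $j\ge2$, add $\frac14$ to the weight on $-\frac12\mathbf e_j$. These weights total at most $\frac12+\eta k+\frac14\le1$, and task $0$ receives the rest.

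**Step 4. Check the unmixing variance.** We have the affine identity
$$x^v=(2+4\eta v_1)\,y_1+8\eta\sum_{j\ge2}v_j(y_1-y_j)-(1+4\eta v_1)\,y_0 .$$
Because the tasks are affinely independent, the same combination of the mixture vectors equals $e_1$. The coefficients are at most $2$ in absolute value on $y_0$, at most $4$ on $y_1$, and at most $2/k$ on each other type.

Assign $\lceil(N-k)/3\rceil\ge N/6$ clients to each of types $0$ and $1$. Assign $\lceil(N-k)/(3k)\rceil\ge N/(6k)$ clients to each other type. Since $\lceil A/B\rceil\le1+(A-1)/B$ for positive integers $A,B$, this uses at most $N$ clients. Give any remaining clients type $0$. Spreading each coefficient evenly within its type yields
$$nV_1\le\frac{6(4+16)}N+k\cdot\frac4{k^2}\cdot\frac{6k}N=\frac{144}N .$$
All these instances therefore lie in $\mathfrak I_V$.

**Step 5. Conclude.** Only the target's public sample depends on $v$. Let $\mathbb Q$ be the law of the data when the target is $\frac12\mathbf e_1$. That target has density at least $1/2$, so the $\chi^2$ bound gives
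$$\mathrm{KL}(\mathbb Q_v\|\mathbb Q)\le2s\eta^2k=k/256 .$$
The target means have squared separation at least $\eta^2k/(2\pi)$, and $k\ge\min\{M,d\}/3$. Lemma 3 gives $\mathcal R^*\ge c\sigma^2B_2/\mu$ with $B_2=\min\{M,d\}/s$. The theorem follows because $\min\{1,\rho\}\le2B_1+B_2$. ∎

### C.6 Adapter and Nonconvex Models

**Proof of Proposition 2.** Fix $U\in\mathbb R^{l\times r}$ with $\|U\|_{\rm F}=1$. Then $\|U\phi\|^2$ is a convex combination of squared unit projections of $\phi$. Jensen's inequality gives $\mathbb Ee^{\|U\phi\|^2/\nu^2}\le2$ under every task, and hence under every mixture. We also use the fact that a variable with $\psi_2$ norm at most $\tau$ is $C\tau$-sub-Gaussian after centering.

(a) On an example from task $k$,
$$\langle U,\nabla\ell\rangle=2\langle(\theta-\theta_k^*)\phi,U\phi\rangle-2\langle\zeta,U\phi\rangle .$$
The first term is at most $2QD\|U\phi\|$ in absolute value. The second is $2Q\bar\sigma$-sub-Gaussian given the task and the input. Replacing $\theta$ by $\theta'$ changes the expression by at most $2Q\|\theta-\theta'\|\|U\phi\|$. This gives $\sigma$ and $H$. The Hessian of $\mathcal L_m$ is $2\Phi_m\otimes I_l$, which gives $\mu$ and $L$.

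(b) The penalty adds no noise. The remaining gradient is $(\pi_\theta-e_y)\phi^\top$, where $\pi_\theta$ is the softmax output. Its inner product with $U$ is at most $\sqrt2\|U\phi\|$ in absolute value. The softmax Jacobian lies between $0$ and $\frac12I$. Increments are therefore at most $\frac12Q\|\theta-\theta'\|\|U\phi\|$, and the unpenalized Hessian lies between $0$ and $\frac12\Phi_m\otimes I_l$. ∎

**Proof of Proposition 3.** Use the conditioning and notation of Appendix C.4. Optimality of the projection gives $\langle P_t\tilde g_t,\Delta_t\rangle\le-2L\|\Delta_t\|^2$. With smoothness, this implies
$$L\|\Delta_t\|^2\le\mathcal L_m(\theta_t)-\mathcal L_m(\theta_{t+1})+\frac{\|b_t+\zeta_t\|^2}{2L}.$$
Projection is nonexpansive, so $\|\mathcal G(\theta_t)\|\le2L\|\Delta_t\|+\|b_t+\zeta_t\|$. Hence
$$\|\mathcal G(\theta_t)\|^2\le8L\big(\mathcal L_m(\theta_t)-\mathcal L_m(\theta_{t+1})\big)+6b^2+6\|\zeta_t\|^2 .\tag{9}$$
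Each batch has at least $s/(4R)$ examples. Iterating Lemma 1(a) and applying Markov's inequality gives, with probability at least $1-\delta/2$,
$$\frac1R\sum_t\|\zeta_t\|^2\le\frac{4\sigma^2}s\Big(2KR+4\log\frac2\delta\Big).$$
Averaging (9) over $t$ completes the proof. ∎
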